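# Matrix Optimization over Low-Rank Spectral Sets with Side Constraints: The Mean Number of Local Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract** We study optimization over the symmetric $n\times n$ matrices of rank at most $r$ in a compact convex spectral set, with convex side constraints on $m$ linear forms. The objective is the sum of a convex spectral function, a linear function and a convex function of these forms. All data are arbitrary except the right-hand side, which is uniform on the convex hull of the feasible right-hand sides. We prove that the mean number of strict local minimizers is at most $(r+1)(12m+3)^m$, for every $n$. For positive semidefinite sets it is at most $(8m+2)^m$, for every $n$ and $r$. No constraint qualification or conditioning assumption is needed. Examples show that the averaging, the factor $r+1$ and exponential growth in $m$ are unavoidable. We also give a randomized algorithm, in real arithmetic, that finds an $\varepsilon$-feasible and globally $\varepsilon$-optimal point for normalized data and small $\varepsilon$. On average over the right-hand side, it uses $(2m)^{O(m)}\mathrm{poly}(n,\log(1/\varepsilon))$ eigenvalue decompositions and convex vector subproblems.

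**Keywords** Matrix optimization · Low-rank spectral set · Local minimizer · Global minimizer · Average-case analysis

**Mathematics Subject Classification** 90C26 · 90C46 · 90C60 · 52A40

## 1 Introduction

A low-rank spectral set consists of the symmetric matrices of rank at most $r$ whose eigenvalues lie in a given permutation-invariant set. Such sets arise in low-rank approximation, principal component analysis (PCA) and quantum-state tomography. In [1], Li, Xiu and Zhou related the stationary points over three of them to local and global minimizers, and asked what happens when further equalities and inequalities are imposed. Such side constraints can disconnect the feasible set and create many local minimizers, even for a linear objective. The work on this difficulty falls into three groups.

The first group develops optimality conditions and local methods. In [2], Li and Luo treated affine constraints under a qualification condition. In [3], Yang, Gao and Yuan obtained intersection rules and second-order conditions. In [4], Garner, Lerman and Zhang designed an algorithm for combined spectral and coordinate constraints. These results do not bound the number of local minimizers.

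The second group identifies cases in which nonconvexity is harmless. In [5], Li and Xie showed that, for a linear objective and $m$ linear constraints, a convexified problem has a solution of rank at most $r+O(\sqrt m)$. This extends a theorem of Tantipongpipat et al. [6] on fair PCA. In [7], Tang, Khoo, Lai and Lim solved quadratic programs on Grassmannians and related manifolds under spectral-gap conditions. In [8], McRae and Zhang excluded spurious points for the matrix LASSO under restricted isometry conditions.

The third group uses algebraic geometry. In [9], Ottaviani, Spaenlehauer and Sturmfels counted the complex critical points of structured low-rank approximation. There are already $\binom nr$ of them without side constraints. For $m$ quadratic equations, which is the case $r=1$, Barvinok [10] and Grigoriev and Pasechnik [11] bounded the number of connected components by $n^{O(m)}$. Algorithms that are polynomial for fixed $m$ appear in [11,12], and the resulting algorithm for fair PCA in [6] takes time $n^{O(m+r^2)}$. In [13], Degtyarev, Itenberg and Kharlamov showed that three quadrics can produce on the order of $n^2$ components.

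This paper shows that such growth with $n$ occurs only for a small fraction of the right-hand sides. We consider problem (1) below, over any compact convex spectral set, and average over the right-hand side alone.

- The mean number of strict local minimizers is at most $(r+1)(12m+3)^m$, and at most $(8m+2)^m$ for positive semidefinite sets (Theorem 5.1). The same bounds hold for the connected components of the feasible set.
- An approximately feasible, approximately global minimizer can be computed with a mean number of oracle calls equal to $(2m)^{O(m)}$ times a polynomial in $n$ and the number of digits of accuracy (Theorem 6.1). The degree of this polynomial depends on neither $m$ nor $r$. The rank and spectral constraints hold exactly.

These are average bounds, so they do not imply the worst-case bounds in [10,11].

The main step is Theorem 3.1. It writes the equation for the Lagrange multiplier as the gradient of a difference of two convex functions, whose slopes are controlled independently of $n$ and $r$. Several other ingredients are known. The Morse index of a linear function on an isospectral manifold counts inversions [14], and the inertia of the multiplier matrix governs the topology of quadratic systems [15]. Hessian determinants of differences of convex functions were studied by Pokorný and Rataj [16]. Our algorithm uses a functional form of Macbeath's regions [17]. Hierarchies of such regions, and their behavior under polarity, were developed by Arya, da Fonseca and Mount [18,19].

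Section 2 states the problem. Section 3 studies a family of generalized projections, and Section 4 shows that they describe the local minimizers of a penalized problem. Sections 5 and 6 treat local and global minimizers, respectively. Section 7 concludes.

## 2 Preliminaries

Let $\mathbb S^n$ be the space of real symmetric matrices of order $n$, and let $\lambda(X)$ list the eigenvalues of $X$ in nonincreasing order. For $1\le r<n$ and a compact, convex, permutation-invariant set $\mathcal K\subset\mathbb R^n$, put
$$\Omega:=\{X\in\mathbb S^n:\ \operatorname{rank}X\le r,\ \lambda(X)\in\mathcal K\}.$$
We assume $\Omega\neq\emptyset$. The three sets of [1] correspond to the Euclidean unit ball, the cube $[-t,t]^n$ and the unit simplex. The choice $\mathcal K=\{x\in[0,1]^n:\sum x_i=r\}$ gives the orthogonal projectors of rank $r$.

For $m\ge1$ and $b\in\mathbb R^m$, we consider
$$\min_{X}\ h(\lambda(X))-\langle Y,X\rangle+g(\mathcal A X-b)\quad\text{s.t.}\quad X\in\Omega,\ \ \mathcal AX-b\in Q.\tag{1}$$
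Here $Y\in\mathbb S^n$, the map $\mathcal A:\mathbb S^n\to\mathbb R^m$ is linear, and $Q\subset\mathbb R^m$ is nonempty, compact and convex. The functions $h:\mathcal K\to\mathbb R$ and $g:Q\to\mathbb R$ are continuous and convex, and $h$ is permutation-invariant. Linear equations correspond to $Q=\{0\}$, and two-sided inequalities to a box. For $h=\frac12\|\cdot\|^2$ and $g=0$, problem (1) is the projection of $Y$ onto the feasible set.

The convex hull of the right-hand sides for which (1) is feasible is
$$B:=\mathcal A(\operatorname{conv}\Omega)-Q.$$
We assume $\operatorname{vol}B>0$. The *mean* of a function of $b$ is its integral over $B$ divided by $\operatorname{vol}B$. Upper integrals are meant where measurability is not evident.

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\|\cdot\|_{\rm op}$ for the operator norm, $\mathbf B$ for the unit ball of $\mathbb R^m$, and $\sigma_Z$ for the support function of a set $Z$. By rescaling $X$, the space $\mathbb R^m$ and the objective, we assume throughout that
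$$\mathcal K\text{ and }Q\text{ lie in the unit balls},\qquad \|\mathcal A\|_{\rm op}\le1,\quad \|Y\|\le1,\quad |h|\le1,\quad |g|\le1.\tag{2}$$
Then $B\subset2\mathbf B$. The rescaling does not affect the mean of the following count.

**Definition 2.1** A nonempty compact set $S$ of feasible points of (1) is an *isolated minimum* if the objective is constant on $S$ and strictly larger at all other feasible points of some neighborhood of $S$. Let $N(b)$ be the supremum of the sizes of families of pairwise disjoint isolated minima.

Each strict local minimizer is an isolated minimum. A compact set with at least $J$ components splits into $J$ nonempty sets that are relatively open and closed, and the minimizers on each form an isolated minimum. Hence $N(b)$ bounds both the number of strict local minimizers and the number of components of the feasible set.

We use three standard facts. The first is Fan's inequality (see [20]): for $U$ orthogonal, $w\in\mathbb R^n$ nonincreasing and $M\in\mathbb S^n$,
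$$\langle U\operatorname{Diag}(w)U^\top,M\rangle\le\langle w,\lambda(M)\rangle.\tag{3}$$
The second is the area formula [21, Section 3.3]: for a locally Lipschitz map $d:O\to\mathbb R^m$ on an open set $O\subset\mathbb R^m$,
$$\int_{\mathbb R^m}\#\{y\in O:d(y)=b\}\,db=\int_O|\det Dd(y)|\,dy.\tag{4}$$
For the third, say that a finite convex function $f$ has *slopes in* a compact convex set $Z$ if it has a subgradient in $Z$ at every point. Then $f(y+w)-f(y)\le\sigma_Z(w)$ for all $y,w$, so all its subgradients lie in $Z$.

## 3 Projections

A projection onto $\Omega$ keeps some of the largest and some of the smallest eigenvalues. Under side constraints, a few eigenvalues may be skipped. This section studies the resulting maps.

Fix $\eta\in(0,1]$ and $W\in\mathbb S^n$ with $\|W-Y\|\le\eta$. Let $\mathcal K_r:=\{x\in\mathbb R^r:(x,0)\in\mathcal K\}$, write $h(x)$ for $h(x,0)$, and set
$$D_p:=\{x\in\mathcal K_r:\ x_1,\dots,x_p\ge0\ge x_{p+1},\dots,x_r\},\qquad 0\le p\le r.$$
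For $D=\mathcal K_r$ or a nonempty $D=D_p$, define
$$x_D(\nu):=\operatorname*{argmax}_{x\in D}\Big\{\langle\nu,x\rangle-h(x)-\frac\eta2\|x\|^2\Big\},\qquad z(y):=\operatorname*{argmax}_{z\in Q}\Big\{-\langle y,z\rangle-g(z)-\frac\eta2\|z\|^2\Big\}.\tag{5}$$
The optimal values $\varphi_D(\nu)$ and $\psi(y)$ are convex and differentiable. Their gradients are $x_D(\nu)$ and $-z(y)$, and both are $(1/\eta)$-Lipschitz.

If $\nu$ is nonincreasing, so is $x_D(\nu)$. Otherwise, exchanging two coordinates that are out of order would stay in $D$ and would not lower the objective, contradicting uniqueness.

**Definition 3.1** Let $T=\{t_1<\dots<t_r\}\subset\{1,\dots,n\}$, and let $a_k:=t_k-k$ be the number of indices outside $T$ that precede $t_k$. A pair $\pi=(p,T)$ with $D_p\ne\emptyset$ is a *pattern* if
$$\sum_{k\le p}a_k+\sum_{k>p}(n-r-a_k)\le m.\tag{6}$$
When $\mathcal K\subset\mathbb R^n_+$, we also require $p=r$.

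**Lemma 3.1** *There are at most $(r+1)3^m$ patterns, and at most $2^m$ if $\mathcal K\subset\mathbb R^n_+$.*

*Proof.* The sequence $(a_k)$ is nondecreasing. So, given $p$, the set $T$ is determined by the two integer partitions formed by the nonzero terms of the two sums in (6). Pairs of partitions of total size $j\ge1$ inject into the $2\cdot3^{j-1}$ two-colored compositions of $j$. Summing over $0\le j\le m$ gives $3^m$. For $p=r$ only one color is needed, which gives $1+\sum_{j=1}^m2^{j-1}=2^m$. $\square$

For $M=\sum_i\lambda_i(M)U_iU_i^\top$ with orthonormal $U_i$, and $x=x_{D_p}(\lambda_T(M))$, define
$$X_\pi(M):=\sum_{k=1}^rx_kU_{t_k}U_{t_k}^\top\in\Omega,\qquad d_\pi(y):=\mathcal AX_\pi(W+\mathcal A^*y)-z(y)+\eta y.\tag{7}$$
At a multiple eigenvalue, any choice of eigenvectors is allowed.

**Theorem 3.1** *For every pattern $\pi$, there are convex functions $u,v:\mathbb R^m\to\mathbb R$ and subgradients $u'(y)\in\partial u(y)$, $v'(y)\in\partial v(y)$ with the following properties.*

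*(i) $d_\pi=u'-v'$.*

*(ii) The function $u+v-\frac\eta2\|\cdot\|^2$ is convex and has slopes in a translate of $(4m+1)B$.*

*(iii) The maps $u'$ and $v'$ are locally Lipschitz on the open set where $W+\mathcal A^*y$ has simple eigenvalues.*

*Proof.* We first add a correction that makes $\varphi_{D_p}(\lambda_T(M))$ convex in $M$. We then compare the correction with $\sigma_\Omega$.

**Part 1.** Define $c_1,\dots,c_{n-1}\ge0$ by
$$c_i:=\begin{cases}\max_{x\in D_p}\dfrac{x_1+\dots+x_k}{k},& i\notin T,\ i+1=t_k,\ k\le p,\\[2mm] \max_{x\in D_p}\dfrac{-(x_k+\dots+x_r)}{r-k+1},& i=t_k,\ i+1\notin T,\ k>p,\\[2mm] 0,&\text{otherwise.}\end{cases}\tag{8}$$
Let $\mu\in\mathbb R^n$ be nonincreasing. Let $\xi$ equal $x=x_{D_p}(\mu_T)$ on $T$ and zero elsewhere. Since $x$ is nonincreasing and has the signs prescribed by $D_p$, the inequality $\xi_{i+1}>\xi_i$ is possible only in the first two cases of (8). In those cases $\xi_{i+1}-\xi_i=|x_k|\le c_i$. Thus the convex function
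$$\chi(\mu):=\varphi_{D_p}(\mu_T)+\sum_ic_i(\mu_1+\dots+\mu_i)$$
has a nonincreasing gradient at every nonincreasing $\mu$.

Let $M=U\operatorname{Diag}(\lambda(M))U^\top$ and $w=\nabla\chi(\lambda(M))$. By (3), every $M'\in\mathbb S^n$ satisfies
$$\chi(\lambda(M'))-\chi(\lambda(M))\ge\langle w,\lambda(M')-\lambda(M)\rangle\ge\langle U\operatorname{Diag}(w)U^\top,M'-M\rangle.$$
Hence $\chi\circ\lambda$ is convex, with subgradient $X_\pi(M)+G(M)$, where
$$G(M):=\sum_ic_i\sum_{j\le i}U_jU_j^\top.$$
In the same way, $G(M)$ is a subgradient of the sublinear function $\sum_ic_is_i$, where $s_i(M):=\lambda_1(M)+\dots+\lambda_i(M)$.

**Part 2.** We show that there are $\alpha\in[0,2m]$ and $\beta\in\mathbb R$ with
$$\sum_ic_is_i(M)\le\alpha\,\sigma_\Omega(M)+\beta\operatorname{Tr}M\qquad\text{for all }M\in\mathbb S^n.\tag{9}$$

Consider an index $i$ in the first case of (8). Then $i=k+a_k-1$ and $a_k>a_{k-1}$, where $a_0:=0$. Take a maximizer in (8), sort it, and average its first $k$ coordinates. This gives a nonincreasing $x\in D_p$ with $x_k=c_i$. Insert $n-r$ zeros after $x_p$ to obtain a nonincreasing $\hat x\in\mathcal K$ with $\hat x_{p+1}=0$. Every matrix with spectrum $\hat x$ lies in $\Omega$, so $\langle\hat x,\lambda(M)\rangle\le\sigma_\Omega(M)$.

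Suppose that $\operatorname{Tr}M=0$. The sequence $l\mapsto s_l(M)$ is concave and vanishes at $l=0$ and $l=n$. It is therefore nonnegative, and for $0<l<n$,
$$s_i(M)\le\max\Big\{\frac il,\frac{n-i}{n-l}\Big\}s_l(M).$$
For $k\le l\le p$, we have
$$\frac il\le\frac{k+a_k-1}{k}\le a_k,\qquad \frac{n-i}{n-l}\le\frac{n-k}{n-p}\le p-k+1.$$
Put $\alpha_i:=a_k+p-k+1$. Summation by parts gives
$$\langle\hat x,\lambda(M)\rangle=\sum_{l<n}(\hat x_l-\hat x_{l+1})s_l(M)\ge\frac{s_i(M)}{\alpha_i}\sum_{l=k}^p(\hat x_l-\hat x_{l+1})=\frac{c_is_i(M)}{\alpha_i}.$$
For general $M$, apply this inequality to $M-\frac1n(\operatorname{Tr}M)I$. We obtain, for some constant $\beta_i$,
$$c_is_i(M)\le\alpha_i\langle\hat x,\lambda(M)\rangle+\beta_i\operatorname{Tr}M\le\alpha_i\sigma_\Omega(M)+\beta_i\operatorname{Tr}M.$$
The sum of the $\alpha_i$ over the indices in the first case is at most
$$\sum_{k\le p}a_k+\sum_{k\le p}(a_k-a_{k-1})(p-k+1)=2\sum_{k\le p}a_k.$$

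The second case of (8) becomes the first when we replace $(\Omega,M)$ by $(-\Omega,-M)$ and reverse the order of the indices, because $s_i(M)=s_{n-i}(-M)+\operatorname{Tr}M$. Its coefficients therefore sum to at most $2\sum_{k>p}(n-r-a_k)$. Now (6) gives (9).

**Part 3.** With $M=W+\mathcal A^*y$, set
$$v(y):=\sum_ic_is_i(M),\qquad u(y):=\chi(\lambda(M))+\psi(y)+\frac\eta2\|y\|^2.$$
By Part 1, we may take $v'(y)=\mathcal AG(M)$ and $u'(y)=d_\pi(y)+v'(y)$, which proves (i). By (9), $G(M)\in\alpha\operatorname{conv}\Omega+\beta I$. Since $\mathcal A(\operatorname{conv}\Omega)$ lies in a translate of $B$, all $v'(y)$ lie in one translate of $2mB$. The function in (ii) is convex and has the subgradient
$$\big(\mathcal AX_\pi(M)-z(y)\big)+2v'(y),$$
whose first term lies in $B$. This proves (ii). Simple eigenvalues and their eigenprojectors depend smoothly on $M$, which proves (iii). $\square$

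## 4 Stationary Points

To avoid constraint qualifications, we penalize the side constraints. On $\Omega\times Q$, define
$$F(X,z):=h(\lambda(X))-\langle Y,X\rangle+g(z),$$
$$E_b(X,z):=h(\lambda(X))-\langle W,X\rangle+g(z)+\frac\eta2\big(\|X\|^2+\|z\|^2\big)+\frac1{2\eta}\|\mathcal AX-b-z\|^2.$$
Suppose that $\mathcal AX^*-b=z^*$ and $E_b(X,z)\le E_b(X^*,z^*)$. By (2),
$$F(X,z)+\frac1{2\eta}\|\mathcal AX-b-z\|^2\le F(X^*,z^*)+3\eta.$$
Since $|F|\le3$, it follows that
$$F(X,z)\le F(X^*,z^*)+3\eta,\qquad\|\mathcal AX-b-z\|\le5\sqrt\eta.\tag{10}$$

With a pair $(X,z)$ we associate its *multiplier* $y$ and its *multiplier matrix* $M$:
$$y:=(b+z-\mathcal AX)/\eta,\qquad M:=W+\mathcal A^*y.$$
For $b\in B$, they satisfy $\|y\|\le4/\eta$ and $\|M\|\le6/\eta$. The next result plays the role of $\alpha$-stationarity in [1], with $X_\pi$ in place of the projection.

**Proposition 4.1** *Let $(X,z)$ be a local minimizer of $E_b$ on $\Omega\times Q$.*

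*(i) We have $z=z(y)$. There is an orthonormal basis $(U_i)$ with $MU_i=\lambda_i(M)U_i$ and $XU_i=\xi_iU_i$. Moreover, $\xi_T=x_{\mathcal K_r}(\lambda_T(M))$ for every $r$-element set $T\supset\operatorname{supp}\xi$.*

*(ii) If the eigenvalues of $M$ are simple, then $X=X_\pi(M)$ and $d_\pi(y)=b$ for some pattern $\pi$.*

*Proof.* (i) For a skew-symmetric $S$, the curve $e^{tS}Xe^{-tS}$ stays in $\Omega$ and has constant spectrum. The derivative of $E_b$ along it at $t=0$ is $-\langle M,SX-XS\rangle$. This vanishes for all $S$, so $X$ and $M$ commute, which gives the basis. The function
$$(x,z')\mapsto E_b\Big(\sum_kx_kU_{t_k}U_{t_k}^\top,\ z'\Big)$$
is convex on $\mathcal K_r\times Q$ and has a local minimum at $(\xi_T,z)$. This point remains a minimizer when the smooth penalty term is linearized there. The linearized problem splits into the two problems in (5), with $\nu=\lambda_T(M)$.

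(ii) Write $S$ in the basis $(U_i)$. The second derivative of $E_b$ along the same curve is
$$2\sum_{i<j}S_{ij}^2\big(\lambda_i(M)-\lambda_j(M)\big)(\xi_i-\xi_j)+\frac1\eta\|\mathcal A(SX-XS)\|^2\ \ge\ 0.$$
Call a pair $i<j$ with $\xi_i<\xi_j$ an inversion. If there were more than $m$ inversions, some nonzero $S$ supported on them would satisfy $\mathcal A(SX-XS)=0$. The second derivative would then be negative. So there are at most $m$ inversions.

Let $T$ consist of $\operatorname{supp}\xi$ and the smallest $r-\operatorname{rank}X$ indices outside it. By (i), $\xi_T$ is nonincreasing. Let $p$ be the number of its nonnegative entries. Then $\xi_T\in D_p$, and hence $\xi_T=x_{D_p}(\lambda_T(M))$.

If $\xi_{t_k}=0$, then $a_k=0$ by the choice of $T$. If $\xi_{t_k}>0$, then $t_k$ forms $a_k$ inversions with indices outside $T$. If $\xi_{t_k}<0$, it forms $n-r-a_k$ such inversions. Thus (6) holds, and $X=X_\pi(M)$ for $\pi=(p,T)$. The equation $d_\pi(y)=b$ is then the definition of $y$. $\square$

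A random choice of $W$ removes multiple eigenvalues. Put $\ell:=n(n+1)/2$.

**Lemma 4.1** *Let $W$ be uniform in the ball $\|W-Y\|\le\eta$.*

*(i) For $b\in B$ and $\gamma\ge0$, the probability that $E_b$ has a local minimizer with $\min_i(\lambda_i(M)-\lambda_{i+1}(M))\le\gamma$ is at most $\gamma(200n^3/\eta^4)^\ell$.*

*(ii) For almost every $W$, the following holds for almost every $b\in B$: the multiplier matrices of all local minimizers of $E_b$ have simple eigenvalues.*

*Proof.* By Givens elimination, every orthogonal matrix is, up to column signs, a product $V(\theta)$ of rotations in a fixed list of coordinate planes, with $\theta\in[0,2\pi]^{\ell-n}$. We have $\|V(\theta)-V(\theta')\|_{\rm op}\le n\|\theta-\theta'\|$. For $\nu\in\mathbb R^n$ with $\|\nu\|\le6/\eta$, define successively
$$X:=V(\theta)\operatorname{Diag}\big(x_{\mathcal K_r}(\nu_1,\dots,\nu_r),0\big)V(\theta)^\top,\qquad y:=(\eta\,\mathrm{id}+\nabla\psi)^{-1}(b-\mathcal AX),$$
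$$\Psi_b(\theta,\nu):=V(\theta)\operatorname{Diag}(\nu)V(\theta)^\top-\mathcal A^*y.$$
The inverse exists and is $(1/\eta)$-Lipschitz because $\psi$ is convex. As functions of $(\theta,\nu)\in\mathbb R^\ell$, the three maps have Lipschitz constants at most $3n/\eta$, $3n/\eta^2$ and $16n/\eta^2$.

By Proposition 4.1(i), the event in (i) implies $W=\Psi_b(\theta,\nu)$ with $|\nu_i-\nu_j|\le\gamma$ for some $i\ne j$. These parameters form a set of volume at most $n^2\gamma(12/\eta)^\ell$. The map $\Psi_b$ multiplies volumes by at most $(16n/\eta^2)^\ell$, and the ball containing $W$ has volume at least $(\eta/n)^\ell$. This proves (i).

For $\gamma=0$, the pairs $(b,\Psi_b(\theta,\nu))$ form a compact set whose section at each $b\in B$ is null. Fubini's theorem gives (ii). $\square$

## 5 Local Minimizers

We can now prove the first main result.

**Theorem 5.1** *Under the assumptions of Section 2,*
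$$\frac1{\operatorname{vol}B}\int_BN(b)\,db\le(r+1)(12m+3)^m.$$
*If $\mathcal K\subset\mathbb R^n_+$, the mean is at most $(8m+2)^m$. In particular, these bounds hold for the mean number of strict local minimizers of (1) and for the mean number of connected components of its feasible set.*

*Proof.* We count multipliers for the penalized problem and then pass to the limit.

**Part 1.** Fix $\eta$, $W$, a pattern $\pi$ and $\omega>0$. Let $O$ be the open set of $y$ for which $\|\eta y\|<\omega$ and $W+\mathcal A^*y$ has simple eigenvalues. Take $u,v$ from Theorem 3.1. Almost everywhere on $O$, the derivatives $H_u:=Du'$ and $H_v:=Dv'$ exist and are symmetric and positive semidefinite, with $H_u+H_v\succeq\eta I$. From
$$-(H_u+H_v)\preceq H_u-H_v\preceq H_u+H_v$$
we get $|\det(H_u-H_v)|\le\det(H_u+H_v)$.

The map $u'+v'$ is injective because $u+v$ is strongly convex. By Theorem 3.1(ii), it maps $O$ into a translate of $(4m+1)B+\omega\mathbf B$. Applying (4) to $d_\pi$ and then to $u'+v'$ gives
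$$\int_{\mathbb R^m}\#\{y\in O:d_\pi(y)=b\}\,db\le\int_O\det(H_u+H_v)\,dy\le\operatorname{vol}\big((4m+1)B+\omega\mathbf B\big).\tag{11}$$

**Part 2.** Let $\eta_j=1/j$, and choose $W_j$ with the property in Lemma 4.1(ii). Write $E_{b,j}$ for the resulting function. Let $N_j(b)$ be the sum, over all patterns, of the counts in (11). Fix $b\in B$ outside the countably many exceptional null sets.

Let $S$ be an isolated minimum. Choose $\rho>0$ so that the closed $\rho$-neighborhood of $S$ lies in the neighborhood of Definition 2.1. Minimize $E_{b,j}$ over the pairs in $\Omega\times Q$ with $\operatorname{dist}(X,S)\le\rho$, and call a minimizer $(X_j,z_j)$. By (10), every cluster point of $(X_j)$ is feasible and has objective value at most that of $S$. It therefore lies in $S$, so $\operatorname{dist}(X_j,S)\to0$.

For large $j$, the pair $(X_j,z_j)$ is thus a local minimizer of $E_{b,j}$ on $\Omega\times Q$. Its multiplier satisfies $\|\eta_jy_j\|\le5\sqrt{\eta_j}<\omega$. By Proposition 4.1(ii), it gives a pair $(\pi,y_j)$ counted by $N_j(b)$, and this pair determines $X_j$. Finitely many disjoint isolated minima give distinct matrices $X_j$ for large $j$. Hence
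$$N(b)\le\liminf_{j\to\infty}N_j(b).$$
Apply Fatou's lemma and (11), and let $\omega\to0$. The mean of $N$ is at most $(4m+1)^m$ times the number of patterns. Lemma 3.1 completes the proof. $\square$

**Remark 5.1** The right-hand side need not be uniform. Take any $b_0\in B$ and $\tau\in(0,1]$, and let $b=(1-\tau)b_0+\tau b_1$ with $b_1$ uniform in $B$. The bounds then hold with the extra factor $\tau^{-m}$, still independently of $n$.

The theorem also covers structured low-rank approximation of rectangular matrices.

**Corollary 5.1** *Let $\mathcal R=\{Z\in\mathbb R^{n_1\times n_2}:\operatorname{rank}Z\le r,\ \|Z\|_{\rm op}\le t\}$, where $1\le r\le\min\{n_1,n_2\}$. Let $\mathcal L$ be a linear map into $\mathbb R^m$ such that $\operatorname{conv}\mathcal L(\mathcal R)$ has positive volume, and let $b$ be uniform in this set. For every $Z_0$, the mean number of strict local minimizers of $\|Z-Z_0\|^2$ on $\{Z\in\mathcal R:\mathcal LZ=b\}$ is at most $(8m+2)^m$.*

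*Proof.* Take $\mathcal K=[0,2t]^{n_1+n_2}$. Write $X\in\Omega$ as $\binom PR\binom PR^\top$, with $P$ and $R$ having $r$ columns. Its off-diagonal block $Z=PR^\top$ is also a block of $X-tI$, so $Z\in\mathcal R$. Moreover,
$$\|X\|^2-4\|Z\|^2=\|P^\top P-R^\top R\|^2\ge0.$$
Equality forces the diagonal blocks of $X$ to be $(ZZ^\top)^{1/2}$ and $(Z^\top Z)^{1/2}$. Conversely, for $Z\in\mathcal R$ these blocks give a matrix $X(Z)\in\Omega$ that attains equality, since its nonzero eigenvalues are twice the nonzero singular values of $Z$.

So each strict local minimizer $Z$ gives a strict local minimizer $X(Z)$ of $\frac14\|X\|^2-2\langle Z_0,Z\rangle$ on $\{X\in\Omega:\mathcal LZ=b\}$. Theorem 5.1 applies with $B=\operatorname{conv}\mathcal L(\mathcal R)$. $\square$

We close the section with examples showing which features of the bound are necessary.

**Example 5.1** *Exponential growth in $m$.* Let $n=m+1$ and $r=1$, let $\mathcal K$ be the unit simplex, and let $\mathcal AX=(X_{11},\dots,X_{mm})$ and $Q=\{0\}$. For $b$ in the interior of $B$, the feasible set consists of $2^m$ points. The mean of $N$ is $2^m$.

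**Example 5.2** *The factor $r+1$.* Let $\mathcal K=[-1,1]^n$, $h=\frac12\|\cdot\|^2$, $\mathcal A=0$, $Q=[0,1]$ and $g=0$. Let $Y$ have distinct nonzero eigenvalues in $(-1,1)$, at least $r$ of each sign. Keep the $p$ largest and the $r-p$ smallest eigenvalues of $Y$. By (3) and its equality case, the result is the unique nearest matrix to $Y$ with that inertia. All nearby points of $\Omega$ have the same inertia, so $N(b)\ge r+1$ on $B$.

Every choice of $r$ eigenvalues gives an $F$-stationary point in the sense of [1]. There are $\binom nr$ of these, so Theorem 5.1 has no analogue for $F$-stationary points.

**Example 5.3** *The need for averaging.* Let $n=2$, $r=m=1$, $Q=\{0\}$, $g=0$ and
$$\mathcal K=\{x\ge0:2\le x_1+x_2\le3\},\qquad\mathcal AX=X_{11}-X_{22},\qquad\langle Y,X\rangle=-2X_{12}.$$
With $s=x_1+x_2$, put $h(x)=f(s)-\sqrt{s^2-1}$. Choose $f\in C^2[2,3]$ with infinitely many strict local minimizers and with $f''$ so small that $h$ is convex. For $b=1$, the feasible set consists of the two arcs $2X_{12}=\pm\sqrt{s^2-1}$, where $s=\operatorname{Tr}X$. On the arc with the plus sign, the objective equals $f(s)$. Hence $N(1)=\infty$, although the mean of $N$ over $B=[-3,3]$ is at most $10$.

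Averaging is also needed for the unit simplex with a linear objective. For $r=1$ and $m=3$, the construction in [13] gives data for which $N(0)$ is at least of order $n^2$.

## 6 Global Minimizers

This section turns the count into an algorithm. We solve $d_\pi(y)=b$ by subdivision, using cells adapted to the convex function $u+v$.

Let $u,v$ be finite convex functions on $\mathbb R^m$ with subgradient selections $u',v'$. Put $d:=u'-v'$ and $\Phi:=u+v$. Assume that $\Phi-\frac\eta2\|\cdot\|^2$ is convex with slopes in a compact convex set $Z$ of diameter at most $\Lambda$. For $\delta>0$, define the cell
$$\Gamma_\delta(y):=\{w:\ \Phi(y+w)+\Phi(y-w)-2\Phi(y)\le\delta\}.$$
The second difference is even and convex in $w$, and
$$\eta\|w\|^2\le\Phi(y+w)+\Phi(y-w)-2\Phi(y)\le\Lambda\|w\|+\eta\|w\|^2.\tag{12}$$
Thus $\Gamma_\delta(y)$ is the unit ball of a norm $\|\cdot\|_{y,\delta}$ that depends continuously on $y$, and $\|\cdot\|_{y,\delta/2}\le2\|\cdot\|_{y,\delta}$. The dual norm $\|\cdot\|^*_{y,\delta}$ has the polar $\Gamma_\delta(y)^\circ$ as its unit ball. We omit $\delta$ when it is fixed.

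**Lemma 6.1** *(i) If $\|y'-y\|_y\le\frac12$, then $\|d(y')-d(y)\|_y^*\le4\delta$ and $\|\cdot\|_{y'}\le4\|\cdot\|_y$.*

*(ii) If $\|y'-y\|_y\le\frac18$, then also $\|\cdot\|_y\le4\|\cdot\|_{y'}$.*

*(iii) For every $\rho>0$,*
$$\int_{\rho\mathbf B}\frac{\operatorname{vol}(\delta\,\Gamma(y)^\circ)}{\operatorname{vol}\Gamma(y)}\,dy\le(128m^2)^m\operatorname{vol}\big(Z+(\eta\rho+\sqrt{2\eta\delta})\mathbf B\big).$$

*Proof.* (i) Subtract affine functions so that $u$, $v$, $u'$ and $v'$ vanish at $y$. Then $u,v\ge0$ everywhere, and $u+v\le\delta$ on $y+\Gamma(y)$. For $w\in\Gamma(y)$, both points $y'\pm w/2$ lie in this set. Hence $|\langle u'(y'),w\rangle|\le2\delta$, and likewise for $v'$. The second difference of $\Phi$ at $y'$ is at most $2\delta$ for the step $w/2$, so it is at most $\delta$ for the step $w/4$.

(ii) By (i), $\|y-y'\|_{y'}\le\frac12$. Apply (i) with the two points exchanged.

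(iii) Let
$$S(y):=\{s:\ \Phi(y+w)\ge\Phi(y)+\langle s,w\rangle-\delta\ \text{ for all }w\}.$$
For $s\in S(y)$, we have $\langle s-\eta y,w\rangle\le\sigma_Z(w)+\delta+\frac\eta2\|w\|^2$. Taking $\|w\|=\sqrt{2\delta/\eta}$ shows that
$$S(y)\subset Z+\eta y+\sqrt{2\eta\delta}\,\mathbf B.\tag{13}$$

We claim that $\frac\delta2\Gamma(y)^\circ\subset S(y)-S(y)$. Normalize as in (i), so that $0\in S(y)$, and let $\|w\|_y=1$. After changing the sign of $w$ if necessary, $\Phi(y+w)\ge\delta/2$. Then $\Phi(y+tw)\ge(t-1)\delta/2$ for all $t\in\mathbb R$. By the Hahn–Banach theorem, this minorant on a line extends to an affine minorant of $\Phi$. Its slope $s$ lies in $S(y)$ and satisfies $\langle s,w\rangle=\delta/2$. Comparing support functions proves the claim.

By Minkowski's theorem on the centroid (see [22]), a convex body $S\subset\mathbb R^m$ with centroid $s_0$ satisfies $S-S\subset(m+1)(S-s_0)$. So $S(y)$ contains a translate of $\frac\delta{4m}\Gamma(y)^\circ$. Write $y\sim s$ if
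$$s+\tfrac\delta{8m}\Gamma(y)^\circ\subset S(y).$$
This relation is closed, and
$$\operatorname{vol}\{s:y\sim s\}\ge(8m)^{-m}\operatorname{vol}(\delta\,\Gamma(y)^\circ).\tag{14}$$

Suppose that $y\sim s$ and $y'\sim s$, and let $e\in\frac\delta{8m}\Gamma(y)^\circ$. Adding the inequalities
$$\Phi(y')\ge\Phi(y)+\langle s+e,y'-y\rangle-\delta,\qquad\Phi(y)\ge\Phi(y')+\langle s,y-y'\rangle-\delta$$
gives $\langle e,y'-y\rangle\le2\delta$. Thus $y'\in y+16m\,\Gamma(y)$. The set $J_s:=\{y:y\sim s\}$ therefore has volume at most $(16m)^m\operatorname{vol}\Gamma(y)$ for each of its points $y$. It follows that
$$\int_{J_s}\frac{dy}{\operatorname{vol}\Gamma(y)}\le(16m)^m.$$
Now integrate $1/\operatorname{vol}\Gamma(y)$ over the pairs $y\sim s$ with $\|y\|\le\rho$, in both orders. Together with (13) and (14), this proves (iii). $\square$

Values and subgradients of $\Phi$ provide a separation oracle for $\Gamma_\delta(y)$, and (12) gives its inner and outer radii. The shallow-cut ellipsoid method for centrally symmetric bodies [23, Section 4.6] therefore computes a Euclidean norm $|\cdot|_{y,\delta}$ with
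$$\|\cdot\|_{y,\delta}\le|\cdot|_{y,\delta}\le2m\|\cdot\|_{y,\delta}.$$
The number of steps is polynomial in $m$ and the logarithm of the ratio of the radii.

Given $R>0$, put
$$\delta_0:=8\Lambda R+64\eta R^2,\qquad\delta_k:=2^{-k}\delta_0,\qquad\rho:=\sqrt{\delta_0/\eta}\ge8R.$$
We write the subscript $k$ for $\delta_k$. For a target $b$, start from the list $L_0=\{0\}$ and build $L_{k+1}$ from $L_k$ as follows.

1. For each $y\in L_k$, list a grid of $(2m)^{O(m)}$ points that is a $\frac1{128}$-net of $\{y':|y'-y|_{y,k}\le m\}$ in the norm $|\cdot|_{y,k}$.
2. Scan all listed points. Keep $y'$ unless a point $y''$ kept earlier satisfies $|y'-y''|_{y',k+1}\le\frac1{64}$.
3. Let $L_{k+1}$ consist of the kept points $y'$ with $\|y'\|\le\rho$ and $|b-d(y')|^*_{y',k+1}\le4\delta_{k+1}$.

**Lemma 6.2** *(i) If $d(\bar y)=b$ and $\|\bar y\|\le R$, then every list $L_k$ contains a point $y$ with $\|y-\bar y\|_{\bar y,k}\le\frac18$. In particular, $\|y-\bar y\|\le\sqrt{\delta_k/\eta}$.*

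*(ii) For every $k\ge1$,*
$$\int_{\mathbb R^m}\#L_k\,db\le(2^{27}m^4)^m\operatorname{vol}(Z+4\eta\rho\mathbf B).$$

*Proof.* (i) By (12), $8R\mathbf B\subset\Gamma_{\delta_0}(\bar y)$, which settles $k=0$. Suppose that $y\in L_k$ has the stated property. Lemma 6.1(i) gives $|\bar y-y|_{y,k}\le m$. Step 1 therefore lists a point $y'$ with $\|y'-\bar y\|_{y,k}\le\frac1{128}$. By Lemma 6.1(ii),
$$\|y'-\bar y\|_{\bar y,k+1}\le2\cdot4\cdot\tfrac1{128}=\tfrac1{16}.$$
If Step 2 discards $y'$ because of $y''$, then $\|y'-y''\|_{\bar y,k+1}\le\frac4{64}$. In either case some kept point $\hat y$ satisfies $\|\hat y-\bar y\|_{\bar y,k+1}\le\frac18$. Then $\|\hat y\|\le R+\rho/8\le\rho$ and $\|\bar y-\hat y\|_{\hat y,k+1}\le\frac12$. By Lemma 6.1(i), $\hat y$ passes Step 3.

(ii) Fix $\delta=\delta_k$ and put $\tau:=2^{-12}/m$. The sets $y+\tau\Gamma(y)$ with $y\in L_k$ are disjoint. Indeed, if those of $y'$ and $y''$ met, Lemma 6.1 would give $\|y'-y''\|_{y'}\le17\tau<1/(128m)$, contrary to Step 2.

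For $y\in L_k$ and $w\in y+\tau\Gamma(y)$, Step 3 and Lemma 6.1 give
$$\|w\|\le2\rho,\qquad\operatorname{vol}\Gamma(w)\le4^m\operatorname{vol}\Gamma(y),\qquad\|b-d(w)\|_w^*\le4(8m\delta+4\delta)\le48m\delta.$$
Consequently,
$$\#L_k\le(4/\tau)^m\int_{2\rho\mathbf B}\frac{\mathbf 1\{b-d(w)\in48m\delta\,\Gamma(w)^\circ\}}{\operatorname{vol}\Gamma(w)}\,dw.$$
Integrate over $b$ and apply Lemma 6.1(iii). The result follows because $2\eta\rho+\sqrt{2\eta\delta}\le4\eta\rho$ and $2^{14}\cdot48\cdot128\le2^{27}$. $\square$

We work in exact real arithmetic, with square roots and uniform random numbers. An *oracle call* is one of the following:

- an eigenvalue decomposition;
- the solution of one of the vector problems in (5), with its value;
- the maximization of a linear function over a set $D_p$, or the detection that $D_p$ is empty.

For the three sets of [1], with $h$ a nonnegative multiple of $\|\cdot\|^2$, $Q$ a box and $g=0$, the last two require only clipping, scaling and sorting.

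**Theorem 6.1** *Assume the setting of Section 2, including (2). Let $\varepsilon,\vartheta\in(0,1)$, and suppose that $B$ contains a ball of radius $\varepsilon$. There is a randomized algorithm with the following properties.*

*(A) For every $b$ for which (1) is feasible, with probability at least $1-\vartheta$ it returns $(X,z)\in\Omega\times Q$ such that*
$$\|\mathcal AX-b-z\|\le\varepsilon,\qquad F(X,z)\le\operatorname{opt}(b)+\varepsilon,$$
*where $\operatorname{opt}(b)$ is the global minimum of (1).*

*(B) For every outcome of its random choice, the mean over $b\in B$ of the number of oracle calls is at most*
$$(2m)^{O(m)}\Big(n+\log\frac1{\varepsilon\vartheta}\Big)^{O(1)},$$
*with absolute implied constants. The number of arithmetic operations is at most $(nm)^{O(1)}$ times the square of the number of oracle calls.*

*Proof.* Set
$$\eta=\Big(\frac\varepsilon{200m}\Big)^4,\quad R=\frac5{\sqrt\eta},\quad\Lambda=20m,\quad\gamma=\vartheta\Big(\frac{\eta^4}{200n^3}\Big)^\ell,\quad\zeta=\frac{\gamma\eta^3}{10n}.$$
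Draw $W$ as in Lemma 4.1. For each pattern $\pi$, run the subdivision with the functions of Theorem 3.1 until $\delta_k\le\eta\zeta^2$. Here $Z$ is a translate of $(4m+1)B$, whose diameter is at most $\Lambda$. For each $y$ in the final list, form the pair
$$(X,z)=\big(X_\pi(W+\mathcal A^*y),\,z(y)\big).$$
Among all pairs with $\|\mathcal AX-b-z\|\le\varepsilon$, return one with the least value of $F$. Report failure if there is none.

(A) Let $(\bar X,\bar z)$ be a global minimizer of $E_b$, with multiplier $\bar y$ and multiplier matrix $\bar M$. By (10),
$$F(\bar X,\bar z)\le\operatorname{opt}(b)+3\eta,\qquad\|\mathcal A\bar X-b-\bar z\|\le5\sqrt\eta,\qquad\|\bar y\|\le R.$$
With probability at least $1-\vartheta$, all eigenvalue gaps of $\bar M$ exceed $\gamma$. Proposition 4.1 then gives a pattern $\pi=(p,T)$ with $\bar X=X_\pi(\bar M)$ and $d_\pi(\bar y)=b$. By Lemma 6.2(i), the final list for $\pi$ contains a point $y$ with $\|y-\bar y\|\le\zeta$. Let $(X,z)$ be its pair, and let $M=W+\mathcal A^*y$.

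Along the segment from $\bar M$ to $M$, all gaps are at least $\gamma/2$. By the formula for the derivative of a simple eigenvector, each eigenprojector moves by at most $3\zeta/\gamma$. Since $\|\lambda(M)-\lambda(\bar M)\|\le\zeta$, the vectors $x=x_{D_p}(\lambda_T(M))$ and $\bar x=x_{D_p}(\lambda_T(\bar M))$ differ by at most $\zeta/\eta$. Hence
$$\|X-\bar X\|\le\zeta/\eta+3n\zeta/\gamma\le\eta,\qquad\|z-\bar z\|\le\zeta/\eta\le\eta.$$
The optimality of $x$ in (5), together with $\|M\|\le7/\eta$, gives
$$h(x)\le h(\bar x)+\eta/2+\|M\|\,\|x-\bar x\|\le h(\bar x)+2\eta.$$
In the same way, $g(z)\le g(\bar z)+2\eta$. Thus $F(X,z)\le\operatorname{opt}(b)+8\eta$ and $\|\mathcal AX-b-z\|\le5\sqrt\eta+2\eta$. Both errors are at most $\varepsilon$.

(B) We have $\eta\delta_0=800m\sqrt\eta+1600\eta\le2400m\sqrt\eta$, and therefore
$$4\eta\rho=4\sqrt{\eta\delta_0}\le200\sqrt m\,\eta^{1/4}\le\varepsilon.$$
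So $Z+4\eta\rho\mathbf B$ lies in a translate of $(4m+2)B$. By Lemma 6.2(ii), each list has mean size $(2m)^{O(m)}$.

There are at most $(r+1)3^m$ patterns and $O(n^2\log(nm/\varepsilon)+\log(1/\vartheta))$ levels. Each list point generates $(2m)^{O(m)}$ grid points. By (12), computing the norms at one grid point takes a number of oracle calls polynomial in $m$ and the number of levels. Multiplying these bounds gives the stated mean. The comparisons in Step 2 account for the square in the number of arithmetic operations. $\square$

**Remark 6.1** By Markov's inequality, the total work has a bound of the form in (B) for all but any fixed fraction of the right-hand sides. This bound is polynomial in $n$ for $m=O(\log n/\log\log n)$, at every rank. The proof also shows that correctness holds for each feasible $b$. Only the running time is averaged.

## 7 Conclusions

For problem (1) over any compact convex spectral set, we have bounded the mean number of strict local minimizers independently of the order of the matrices. For positive semidefinite sets, the bound is also independent of the rank. The same decomposition of the multiplier equation gives a high-accuracy global algorithm whose mean number of oracle calls is exponential only in $m\log m$.

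Two questions are not settled here. For positive semidefinite sets, the best possible bound on the mean lies between $2^m$ and $(8m+2)^m$, and we do not know its order. We also do not know whether, for the three sets of [1] with the Frobenius distance as objective, $N(b)$ is at most $n^{O(m)}$ for every right-hand side and every rank.
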